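# When Can Tight Bounds on the Effect of Policies Be Estimated? A Graphical Criterion, Complete for Instrumented Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

When the effect of a policy is not identifiable, analytical bounds can be estimated from data but may be loose. Tight bounds are defined by an optimization over causal models, and guarantees for estimating them mostly concern linear programs. We ask for which causal diagrams tight bounds can be estimated at all. Variables are finite-valued, apart from baseline covariates that may affect all of them, and probabilities given the covariates are bounded away from zero.

We prove two results. (1) Suppose that every c-component containing an action and one of its non-action children is a bi-directed clique. Then tight bounds have a double machine learning estimator that is universally consistent, and that converges at rate $n^{-1/2}$ under margin and nuisance-rate conditions. (2) For a single action, this criterion is also necessary whenever each variable in the action's c-component has a private instrument, whatever the rest of the diagram. If it fails, there are domains and an outcome for which the tight bound has no uniformly consistent estimator. With one continuous covariate, it has no consistent estimator.

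## 1 Introduction

Observational data rarely determine the effect of a new treatment guideline or public program, but they often restrict it. Manski and Robins [17, 18] gave bounds that hold under any confounding. A causal diagram can narrow these bounds. For discrete systems, the narrowest valid bounds, called *tight*, are the values of a linear or polynomial program [1, 10, 27].

To support a decision, a bound has to be learned from a sample. Bellot and Chiappa [4] derived analytical bounds for stochastic and conditional policies, and estimated them with double machine learning (DML) [8] in the presence of continuous covariates. Their bounds are not tight in general. Tight bounds have DML estimators when they solve a linear program given the covariates [5, 16]. One might expect the same for every diagram, with computation as the only obstacle.

This paper shows that there is also a statistical obstacle, and locates it in the diagram. Call a c-component *active* if it contains an action and one of its non-action children. For finite-valued systems with baseline covariates and strict positivity, our contributions are as follows.

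- If every active c-component is a bi-directed clique, we construct a DML estimator of the tight bounds for arbitrary policies. It is consistent without smoothness assumptions, and has rate $n^{-1/2}$ under margin and nuisance-rate conditions.
- Suppose that the c-component of a single action is active, is not a clique, and has a private instrument for each of its variables. We show that, for some domains and outcome, the tight bound jumps at a strictly positive distribution. The directed edges and the confounding pattern are otherwise arbitrary.
- Such a jump rules out uniform consistency. With one continuous covariate it also rules out pointwise consistency, and no finite degree of smoothness restores the rate $n^{-1/2}$.

Tian and Pearl [23] showed that the effects of an action on all outcomes are identifiable exactly when its c-component is not active. For instrumented c-components, our criterion is the counterpart of theirs for estimation under partial identification.

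**Preliminaries.** Let $\mathcal G$ be an acyclic causal diagram over finite-valued variables $\mathbf V$. A structural causal model (SCM) $\mathcal M$ assigns $V\leftarrow f_V(\mathbf{Pa}_V,\mathbf U_V)$, with mutually independent exogenous variables. It is *compatible* with $\mathcal G$ if $\mathbf{Pa}_V$ are the parents in $\mathcal G$, and $\mathbf U_V\cap\mathbf U_W=\emptyset$ unless $V\leftrightarrow W$. As in [4], one confounder may affect more than two variables.

A *c-component* is a connected component of the bi-directed edges. It is a *clique* if every two of its variables are joined by a bi-directed edge. For $\mathbf S\subseteq\mathbf V$, write
$$Q_{\mathcal M}[\mathbf S](\mathbf v)=P\big(f_V(\mathbf{pa}_V,\mathbf U_V)=v\ \text{ for all }V\in\mathbf S\big).$$
Let $\mathcal P$ be the set of laws $P_{\mathcal M}(\mathbf V)$ of compatible SCMs. Let $\mathcal P_\delta$ contain those in which every configuration has probability at least $\delta$.

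## 2 Tight Bounds on the Effect of Policies

We allow a vector of real-valued *baseline covariates* $\mathbf C$. It is unconfounded, has no parents, and is an argument of every $f_V$. We leave it out of $\mathcal G$ and write $p_{\mathbf c}=P(\mathbf V=\cdot\mid\mathbf c)$.

A policy $\pi$ replaces the mechanisms of the actions $\mathbf X\subseteq\mathbf V$ by known, possibly random rules. The rules may read $\mathbf C$ and other variables, provided that they create no cycle. Let $\bar\pi(\mathbf v,\mathbf c)$ be the product of their probabilities. An *outcome* is any function $Y=y(\mathbf V)\in[0,1]$. With $\omega_{\mathbf c}(\mathbf v)=y(\mathbf v)\bar\pi(\mathbf v,\mathbf c)$, the effect of the policy in the stratum $\mathbf c$ is $\omega_{\mathbf c}^\top Q[\mathbf V\setminus\mathbf X]$.

**Definition 1** (Tight bound). For $p\in\mathcal P$, let
$$\psi(p,\omega)=\min\big\{\omega^\top Q_{\mathcal M}[\mathbf V\setminus\mathbf X]:\ \mathcal M\text{ compatible},\ P_{\mathcal M}=p\big\},$$
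and let $\Psi(P)=\mathbb E_P[\psi(p_{\mathbf C},\omega_{\mathbf C})]$.

**Proposition 1.** *The minimum is attained, and $\psi$ is semialgebraic and lower semicontinuous. The smallest value of $\mathbb E_{P_\pi}[Y]$ among compatible SCMs with law $P(\mathbf C,\mathbf V)$ is $\Psi(P)$.*

Replacing $Y$ by $1-Y$ gives upper bounds, so we discuss only lower bounds. We omit $\omega$ when it is fixed. The following notion describes the obstacle to estimation.

**Definition 2** (Cliff). Fix a policy that does not read $\mathbf C$. A *cliff* is an affine family $(p_\tau)_{\tau\in[-1,1]}$ in $\mathcal P_\delta$, for some $\delta>0$, together with levels $a<b$, such that $\psi(p_\tau)\le a$ for $\tau\le0$ and $\psi(p_\tau)\ge b$ for $\tau>0$.

**Example 1** (A treatment with two outcomes). Let $X,Y,Y'$ be binary, with edges $Y'\leftarrow X\to Y$ and $Y'\leftrightarrow X\leftrightarrow Y$. This is the unrelated confounding diagram [11]. Fix $0<\eta\le1/5$, and put $w=\eta(1-\eta)$ and $\rho=2w/3$. Define $p_\tau$ as follows.

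| $(y',y)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $x=0$ | $\eta^2$ | $w\rho$ | $2w\eta$ | $(1-\eta)^2$ |
| $x=1$ | $w((1-\eta)^2-\tau\eta^2)$ | $w\rho$ | $w\rho$ | $w((1-\eta)^2+\tau\eta^2)$ |

**Proposition 2.** *In Example 1, $p_\tau\in\mathcal P$ for $|\tau|\le1$. Every compatible SCM with law $p_\tau$ has $\mathbb E[Y\mid do(X=1)]\ge(1-\eta)^3$ if $\tau>0$, and $\mathbb E[Y\mid do(X=1)]\le1-(1-\eta)^3$ if $\tau<0$. Hence the family is a cliff.*

For $\eta=0.1$, every cell exceeds $0.005$. Yet an arbitrarily small change in the table moves the effect from at most $0.271$ to at least $0.729$.

## 3 A Graphical Criterion for Estimability

Example 1 relies on one arrangement of directed edges. This section gives a criterion that covers arbitrary arrangements.

**Definition 3** (Clique criterion). A c-component is *active* if it contains an action and a child of that action that is not itself an action. The *clique criterion* holds if every active c-component is a clique.

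**Definition 4** (Instrumented c-component). A *private instrument* of $V$ is a parent of $V$ in $\mathcal G$ that has no parents, no other children and no bi-directed edges. A c-component is *instrumented* if each of its variables has one.

A private instrument can be read as a recorded regime that changes a single mechanism in an unknown way, such as the identity of the behavior policy.

**Theorem 1.** *Let $X$ be a single action whose c-component is instrumented. The following are equivalent. Statements (b)–(d) are required for all finite domains, all policies on $X$, all outcomes and all $\delta>0$.*

*(a) The clique criterion holds.*

*(b) Without covariates, some estimator satisfies $\sup_{p\in\mathcal P_\delta}\mathbb E|\hat T_n-\psi(p)|=O(n^{-1/2})$.*

*(c) Without covariates, some estimator satisfies $\sup_{p\in\mathcal P_\delta}\mathbb E|\hat T_n-\psi(p)|\to0$.*

*(d) With covariates, some estimator converges in probability to $\Psi(P)$ for every $P$ with $p_{\mathbf C}\in\mathcal P_\delta$ almost surely.*

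*Moreover, (a) implies (b)–(d) for every diagram and every set of actions, with or without instruments.*

For a single action with an instrumented c-component, there are thus three cases. If the c-component is not active, effects are identifiable. If it is an active clique, their tight bounds are estimable. Otherwise some tight bounds are not estimable.

**Corollary 1.** *(i) For any diagram and single action, the clique criterion holds if and only if (b)–(d) hold in every diagram obtained by adding unconfounded root variables.*

*(ii) Suppose that every c-component with at least two variables is instrumented. Then (b)–(d) hold for all sets of actions if and only if every c-component containing a directed edge is a clique.*

The main step is the next result.

**Proposition 3** (Existence of cliffs). *Suppose that the c-component of a single action $X$ is active, instrumented and not a clique. Then there are finite domains and an outcome for which $do(X=1)$ has a cliff. One may take $X$ ternary and all other variables, except instruments, binary.*

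The proof treats instrument values as questions put to the variables. Two variables with no common confounder each hold four hidden bits. A common neighbor certifies that the two strings have the same parity, and independence then forces that parity to be constant in the population. The parity determines the effect. It is hidden, however, because any set of simultaneous questions reveals information about at most three bits at a time.

**Example 2.** Consider $X\to Y$ and $W\leftrightarrow X\leftrightarrow Y$, with a private instrument for each of $W,X,Y$. The criterion fails. It holds once $W\leftrightarrow Y$ is added. In any diagram, completing the active c-components to cliques enlarges the set of compatible SCMs. This gives bounds that are valid and estimable, but possibly wider.

**Remark** (Analytical bounds). The bounds in [4] are built from conditional probabilities by sums, products, ratios with positive denominators, maxima and minima. Such expressions are continuous on $\mathcal P_\delta$. No algorithm that returns them can be tight along a cliff.

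**Remark** (Scope). Necessity requires some assumption such as Def. 4. The diagram $Z\leftrightarrow X\leftrightarrow Y$, $X\to Y$ violates the criterion, yet has the same bounds as the usual instrumental variable diagram; see also [2]. Further, Theorem 1 quantifies over outcomes. When the criterion fails, particular outcomes may still have estimable bounds.

## 4 Estimation of Tight Bounds

Under the clique criterion, the tight bound is assembled from finitely many smooth expressions.

**Proposition 4.** *Suppose that the clique criterion holds. There are finitely many functions $\phi_j(p,\omega)$, linear in $\omega$ and rational in $p$ with no poles at positive $p$, with the following property. For each positive $p\in\mathcal P$ and each $\omega$, some index $j=j(p,\omega)$ satisfies $\psi(p,\omega)=\phi_j(p,\omega)$. Moreover, $\psi(\cdot,\omega)$ is Lipschitz on $\mathcal P_\delta$, uniformly over $\omega$ with entries in $[0,1]$.*

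**Definition 5** (DML estimator). Split the sample into a fixed number $K\ge2$ of equal folds. For fold $k$, estimate $p_{\mathbf c}$ from the other folds and project the estimate onto $\mathcal P_\delta$, obtaining $\hat p_k(\mathbf c)$. For an observation $(\mathbf C,\mathbf V)$ in fold $k$, set $\hat p=\hat p_k(\mathbf C)$ and $\hat\jmath=j(\hat p,\omega_{\mathbf C})$. Its score is
$$\phi_{\hat\jmath}(\hat p,\omega_{\mathbf C})+\nabla_p\phi_{\hat\jmath}(\hat p,\omega_{\mathbf C})^\top(\mathbb 1_{\mathbf V}-\hat p),$$
where $\mathbb 1_{\mathbf V}$ is the indicator vector of the observed configuration. The estimator $\hat T^{\rm DML}$ is the average score.

**Proposition 5** (Error rates). *Suppose that the clique criterion holds and $p_{\mathbf C}\in\mathcal P_\delta$ almost surely. Let $\Delta_k(\mathbf c)=|\hat p_k(\mathbf c)-p_{\mathbf c}|$. Then*
$$\mathbb E|\hat T^{\rm DML}-\Psi|=O\big(n^{-1/2}+\max_k\mathbb E\,\Delta_k(\mathbf C)\big).$$
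*Suppose also that, for some $\alpha\in(0,1]$ and every $j$, the margin condition*
$$P\big(0<|\phi_j(p_{\mathbf C},\omega_{\mathbf C})-\psi(p_{\mathbf C},\omega_{\mathbf C})|\le\varepsilon\big)=O(\varepsilon^\alpha)$$
*holds. Then*
$$\hat T^{\rm DML}-\Psi=O_P\big(n^{-1/2}+\max_k\|\Delta_k\|_\infty^{1+\alpha}\big).$$

For $\alpha=1$, a nuisance rate of $n^{-1/4}$ gives the parametric rate, as in [4]. A cliff excludes such guarantees. Given a cliff and a function $g:[0,1]\to[-1,1]$, let $P_g$ be the law in which $C$ is uniform on $[0,1]$ and $\mathbf V$ has law $p_{g(c)}$ given $C=c$.

**Proposition 6** (Lower bounds). *Given a cliff, every sequence of estimators $\hat T_n$ with values in $[0,1]$ satisfies the following.*

*(i) Without covariates, $\sup_\tau\mathbb E|\hat T_n-\psi(p_\tau)|\ge(b-a)/2$ for every $n$.*

*(ii) For every $\varepsilon>0$ there is a fixed continuous $g$ such that*
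$$\limsup_n\mathbb E|\hat T_n-\Psi(P_g)|\ge(b-a)/2-\varepsilon.$$

*(iii) Let $g_0(c)=c-1/2$. For every integer $\beta\ge1$ and $0<r\le1/2$ there is $c_0>0$ such that, for large $n$,*
$$\sup_{\|g-g_0\|_{C^\beta}\le r}\mathbb E|\hat T_n-\Psi(P_g)|\ge c_0\,n^{-\beta/(2\beta+1)}.$$

In (iii), only one covariate value lies on the edge of the cliff, and the nuisance can be learned faster than $n^{-1/4}$. The parametric rate is nevertheless unattainable.

## 5 Conclusions

For finite-valued systems with baseline covariates and strict positivity, the clique criterion guarantees that tight bounds on policy effects can be estimated. For a single action with an instrumented c-component, no weaker condition gives this guarantee for all outcomes. Some looseness is then unavoidable in estimable bounds such as those of [4]. We leave open an exact criterion without instruments, for one designated outcome, or for a prescribed set of several actions.

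# Appendix

## A Preliminaries and Related Work

### A.1 Preliminaries

We use four published results.

- **Finite exogenous domains** [27, Thm. 2.4]. For finite-valued $\mathbf V$, the exogenous variables may be taken finite without changing any counterfactual distribution. Their sizes are bounded in terms of the diagram and the domains.
- **C-factors** [23]. For positive $p$, a compatible SCM has law $p$ if and only if every c-component $\mathbf D$ satisfies $Q[\mathbf D]=Q_{\mathbf D}(p)$. Here $Q_{\mathbf D}(p)=\prod_{V_i\in\mathbf D}p(v_i\mid v_1,\dots,v_{i-1})$ in a topological order.
- **Hoffman's bound** [14]. For a fixed matrix $A$, two nonempty sets $\{\mu\ge0:A\mu=q\}$ and $\{\mu\ge0:A\mu=q'\}$ are within Hausdorff distance $O(|q-q'|)$.
- **Universal consistency** [22]. Nearest-neighbor regression, with a suitably growing number of neighbors and suitable tie-breaking, is $L_1$-consistent for every law with Euclidean covariates and a bounded response.

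### A.2 Related Work

**Computing tight bounds.** Graphical conditions for a linear program are given in [20, 2]. They concern a different property from ours: with several active cliques, the program is generally multilinear. That representation, used in Prop. 4, appears in [26].

**Estimating bounds.** The margin argument in Prop. 5 follows [16, 5] and extends it to these multilinear programs. Kinks in a functional prevent regular estimation [13], but not consistent estimation. Discontinuities are known for linear programs with estimated coefficients [25], for bounds that compare current and past outcome distributions [15], and for identified effects with continuous covariates or poor overlap [19, 3]. We know of no earlier graphical criterion for the estimability of tight bounds.

**Proof ideas.** Parity chains are standard in non-identifiability proofs [21, 12]. Checking answers for consistency while hiding a witness comes from multi-prover proofs [6]. The network of three parties with two independent sources is studied in [7]. Prop. 6(ii) combines random mixtures, as in [19], with a diagonal construction in the spirit of [9].

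## B Proofs

### B.1 Proofs of statements in Sec. 2

**Proof of Prop. 1.** Merge exogenous variables that have the same children, and make their domains finite. There are finitely many choices of mechanisms. For each, the pair $(P_{\mathcal M},Q_{\mathcal M}[\mathbf V\setminus\mathbf X])$ is a polynomial function on a product of simplices. The set $\mathcal K$ of all such pairs is therefore compact and semialgebraic. This proves the claims about $\psi$. A minimizing model can be chosen as a semialgebraic, hence Borel, function of $(p,\omega)$.

Fixing $\mathbf C=\mathbf c$ in a model with covariates gives a compatible SCM with law $p_{\mathbf c}$, for almost every $\mathbf c$. Its overall effect is thus at least $\Psi(P)$. Conversely, take uniform exogenous variables. Every mechanism reads $\mathbf c$, so it can convert them by the quantile transform into those of the minimizer for $(p_{\mathbf c},\omega_{\mathbf c})$. The resulting model attains $\Psi(P)$. ∎

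**Proof of Prop. 2.** In a compatible SCM, the pairs of potential outcomes $(Y'_0,Y'_1)$ and $(Y_0,Y_1)$ are independent. The action may be any randomized function of both. Let $B_{ij}=\{Y'_0=i,Y_0=j\}$.

*Compatibility.* Let $\tau\ge0$ and $P(Y_0=0)=P(Y'_0=0)=\eta$. Obtain $Y_1$ from $Y_0$, and $Y'_1$ from $1-Y'_0$, by independent flips of probability $\eta$. Choose $X$ as follows.

- On $B_{00}\cup B_{11}$, set $X=0$.
- On $B_{01}$, set $X=1$ if $Y'_1=Y_1$, and with probability $2/3$ otherwise.
- Given $B_{10}$, set $X=1$ on a part of $\{Y'_1=Y_1=0\}$ of probability $1-2\eta-\tau\eta^2$, and on a part of $\{Y'_1=Y_1=1\}$ of probability $\tau\eta^2$. Set $X=0$ elsewhere.

This gives $p_\tau$. Complementing both $Y_1$ and $Y'_1$, with $X$ unchanged, gives $p_{-\tau}$.

*Bounds.* In any model with law $p_\tau$, let $u=P(Y_0=0)$ and $u'=P(Y'_0=0)$. Then $uu'\ge\eta^2$ and $(1-u)(1-u')\ge(1-\eta)^2$. Cauchy–Schwarz gives $\sqrt{uu'}+\sqrt{(1-u)(1-u')}\le1$. Equality must hold, so $u=u'=\eta$. Hence $P(B_{01})=w$ and $P(X=0\mid B_{01})=\rho$.

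Let $d_y=P(X=1,Y'_1=Y_1=y\mid B_{01})$. The table gives
$$d_0+d_1\ge1-3\rho=\eta^2+(1-\eta)^2.$$
The variables $Y'_1$ and $Y_1$ remain independent given $B_{01}$, so $\sqrt{d_0}+\sqrt{d_1}\le1$. With $z^2=\max(d_0,d_1)$, it follows that $d_0+d_1\le z^2+\min(z,1-z)^2$. The right side is strictly increasing on $[0,1]$, so $z\ge1-\eta$.

If $\tau>0$, the table gives $d_0<(1-\eta)^2$. Hence $d_1\ge(1-\eta)^2$, and
$$P(Y_1=1)\ge P(Y_0=1)\,P(Y_1=1\mid B_{01})\ge(1-\eta)^3.$$
If $\tau<0$, the same argument bounds $P(Y_1=0)$. Lower semicontinuity covers $\tau=0$, and $(1-\eta)^3>1/2$. ∎

### B.2 Proofs of statements in Sec. 3

**Proof of Prop. 3.** Throughout, adjacency refers to bi-directed edges, and sums of bits are modulo 2.

**Step 0: choosing variables.** Take a shortest path $X\leftrightarrow W_1\leftrightarrow\dots\leftrightarrow W_k$ to a child $W_k$ of $X$. We find a path $V_1\leftrightarrow V_2\leftrightarrow V_3$ such that

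- $V_1$ and $V_3$ are not adjacent;
- $X\in\{V_1,V_2\}$;
- the distinct members of $\{V_1,V_2,W_1\}$ are pairwise adjacent.

If $k\ge2$, take $(X,W_1,W_2)$. Suppose that $k=1$. If a third variable is adjacent to exactly one of $X,W_1$, call it $V_3$. Call its neighbor among them $V_2$, and the other one $V_1$.

Otherwise, $X$ and $W_1$ have the same other neighbors. In a connected graph that is not complete, every vertex lies on an induced path with three vertices. Take such a path through $X$, labeled so that $X\in\{V_1,V_2\}$. It does not contain $W_1$, and $W_1$ is adjacent to both $V_1$ and $V_2$.

Let $\mathbf S=\{V_1,V_2,V_3,W_1,\dots,W_k\}$. Choose a private instrument $Z_V$ for each $V\in\mathbf S$. Let $\mathbf Z$ be the set of these instruments, and let $\mathbf R=\mathbf V\setminus\mathbf Z$.

**Step 1: two models.** For $s\in\{0,1\}^4$, define
$$m(s)=s_1s_2\vee s_3s_4,\qquad \ell(s)=\textstyle\sum_{i=1}^4(-1)^{s_i}\in\mathbb Z.$$
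Call six patterns *certificates*: $(s_1,s_2)=(1,1)$; $(s_3,s_4)=(1,1)$; and $(s_i,s_j)=(0,0)$ for $i\in\{1,2\}$, $j\in\{3,4\}$. Each certificate determines $m(s)$, and every $s$ matches one. The mean of $m$ is $3/8$ on strings of even parity and $1/2$ on strings of odd parity.

In the *even model*, $s$ and $t$ are independent uniform even strings. In the *odd model*, they are independent uniform odd strings. The string $s$ is shared by $V_1,V_2,W_1$, and $t$ is shared by $V_2,V_3$. For $1\le j<k$, an independent fair bit $r_j$ is shared by $W_j$ and $W_{j+1}$. Put $r_0=m(s)$.

The instruments are independent, and $Z_V$ is uniform over the questions available to $V$. A variable with several roles has the questions of all its roles.

| Variable | Question | The answer is yes |
|---|---|---|
| any in $\mathbf S$ | $0$ | never |
| $V_1$ | bit $i$ | if $s_i=1$ |
| $V_1$ | bias | with probability $\frac12+\frac\tau4\ell(s)$ |
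| $V_2$ | difference $d$, an even string | if $s+t=d$ |
| $V_3$ | bit $i$ | if $t_i=1$ |
| $X$ | pair $(i,j,u,u')$, $i<j$ | if $(s_i,s_j)=(u,u')$ |
| $W_j$, $j<k$ | mask | if $r_{j-1}+r_j=1$ |
| $W_k$ | mask | if $X=1$ and $r_{k-1}=1$ |

A variable outputs $0$ for no and $1$ for yes. The exception is $X$, which reports yes by $1$ for a certificate and by $2$ for any other question. Variables in $\mathbf R\setminus\mathbf S$ equal $0$.

Both models are compatible with $\mathcal G$. On odd strings $|\ell|=2$, so the odd model is defined for $\tau\in[0,1]$. Call its law $q_\tau$; it is affine in $\tau$. On even strings $|\ell|\le4$, so the even model is defined for $\tau\in[0,1/2]$.

**Step 2: the even model also has law $q_\tau$.** Fix the questions and the outputs, and consider the probability of those outputs given $(s,t)$.

If $X=1$, then $m(s)$ is fixed by the question put to $X$. If $X\ne1$, the mask answer of $W_k$ is no, and the other mask answers are independent fair bits. In both cases, mask answers contribute a factor that is free of $(s,t)$.

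There remains one factor for each of $V_1,V_2,V_3$. That of $V_3$ is a polynomial of degree at most 1 in $t$. That of $V_1$ has degree at most 1 in $s$, or at most 2 if $V_1=X$. There are two cases.

- If $V_2$ is asked a difference, its factor is a function of $s+t$. In both models, $s+t$ is a uniform even string independent of $s$. Given $s+t$, the product of the other two factors has degree at most 3 in $s$.
- Otherwise, the factor of $V_2$ is constant, or has degree at most 2 in $s$ if $V_2=X$. The product then has degree at most 3 in $s$ and at most 1 in $t$.

Any three coordinates of a string are uniform under either parity. The expectations therefore agree.

**Step 3: every model has a constant parity.** Let $\mathcal M$ be any compatible SCM with law $q_\tau$, where $\tau\in[0,1]$. It may use every edge of $\mathcal G$. For $V\in\mathbf S$ and a question $e$, define the event
$$E_V(e)=\{f_V(e,\mathbf 0,\mathbf U_V)\ne0\},$$
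in which all parents other than $Z_V$ are set to $0$.

Given $\mathbf Z=\mathbf z$, we have $\mathbf R=\mathbf 0$ exactly when every mechanism in $\mathbf R$ returns $0$ on these zero inputs. This has probability one at $\mathbf z=\mathbf 0$. The instruments are private and independent of the other exogenous variables, so
$$q_\tau(\mathbf R=\mathbf 0\mid\mathbf z)=P\Big(\bigcap_{V\in\mathbf S:\ z_V\ne0}E_V(z_V)^c\Big).$$
Inclusion–exclusion now gives the following fact.

> **(∗)** For any choice of one question per variable, the events $E_V(z_V)$ have the same joint law in $\mathcal M$ as in the odd model.

In $\mathcal M$, *define* $s_i$ and $t_i$ as the indicators of $E_{V_1}(\text{bit }i)$ and $E_{V_3}(\text{bit }i)$. All identities below hold almost surely.

By (∗), $E_{V_2}(d)$ implies $s_i+t_i=d_i$ for each $i$, and it has probability $1/8$. These eight events are thus disjoint and exhaustive, and $E_{V_2}(d)=\{s+t=d\}$. So $s$ and $t$ have the same parity. They are independent, because $V_1$ and $V_3$ share no exogenous variable. Their common parity is therefore constant.

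Next, let $E$ be any event $E_{V_1}(e)$ or $E_{V_2}(e)$. The joint law of $E$ and $s_i$ is the same as in the odd model. For $V_2$ this is (∗). For $V_1$ it follows from (∗) and
$$P(E,\ s_i=u)=\sum_dP\big(E,\ E_{V_2}(d),\ t_i=u+d_i\big).$$
In particular, $E_X(i,j,u,u')$ implies $(s_i,s_j)=(u,u')$. For fixed $i,j$, each of these four events has probability $1/4$. Hence
$$E_X(i,j,u,u')=\{(s_i,s_j)=(u,u')\}.\tag{1}$$

A law on $\{0,1\}^4$ with constant parity and uniform pairs is uniform on that parity class. Indeed, on the class each character of degree 3 equals a character of degree 1 up to sign. So all characters of degrees 1, 2 and 3 have mean zero. Thus $s$ is uniform on its parity class.

Finally, take $E=E_{V_1}(\text{bias})$. As in the odd model, $\mathbb E[\mathbb 1_E\,\ell(s)]=\tau$. For a uniform even string, $\mathbb E\max(\ell,0)=1/2$. So the parity is odd whenever $\tau>1/2$.

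**Step 4: the parity determines the effect.** Let $\mathbf Z'=\mathbf Z\setminus\{Z_X\}$. Let $\mathbf z^*$ put the mask question to every $W_j$, and the question $0$ to the other variables of $\mathbf S\setminus\{X\}$. Let $\mathbf A=\mathbf{Pa}_X\setminus\{Z_X\}$. Define the outcome
$$Y=\mathbb 1\{\mathbf Z'=\mathbf z^*,\ \mathbf A=\mathbf 0,\ W_1+\dots+W_k=1\}.$$
Solve $\mathcal M$ with $\mathbf Z'=\mathbf z^*$ and $X=1$. Apart from $Z_X$ itself, the solution does not depend on $Z_X$. In this solution, let $N$ be the event $\mathbf A=\mathbf 0$, and let $m^*=W_1+\dots+W_k$. The effect of $do(X=1)$ is $P(\mathbf z^*)P(N,m^*=1)$.

Now consider the observational solution with $\mathbf Z'=\mathbf z^*$ and a pair question $Z_X=e$. No variable in $\mathbf A$ descends from $X$ or $Z_X$, so the event $\mathbf A=\mathbf 0$ is again $N$. On $N$, we have $X\ne0$ exactly on $E_X(e)$. Whenever $X=1$, the observed sum of the $W_j$ equals $m^*$.

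If $e$ is a certificate, then under $q_\tau$ the event $X\ne0$ implies that $X=1$ and that this sum equals the certified value of $m$. Every string matches a certificate, so (1) gives $m^*=m(s)$ on $N$.

Under $q_\tau$ and these questions, the only non-constant members of $\mathbf A$ are among $W_1,\dots,W_{k-1}$. These are independent fair bits, independent of $X$. Hence $P(N)$ is a positive constant, and $P(N\cap E_X(e))=P(N)/4$ for every pair question. Given $N$, the string $s$ thus has uniform pairs, so it is uniform on its parity class.

Put $\kappa=P(\mathbf z^*)P(N)$. We have shown that **every compatible SCM with law $q_\tau$ has effect $3\kappa/8$ or $\kappa/2$**, according as its parity is even or odd. Only $\kappa/2$ is possible at $\tau=1$.

**Step 5: positivity.** Add noise of level $\xi\in(0,1/2)$ to the two models of Step 1. With probability $\xi$, the action answers a uniformly random question instead of $Z_X$. Independently, each variable in $\mathbf R\setminus\{X\}$ flips its output with probability $\xi$.

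No mechanism of these two models reads a flipped variable. So their laws still agree for $\tau\le1/2$. The law $q_{\tau,\xi}$ of the noisy odd model is strictly positive and affine in $\tau$. It tends to $q_\tau$ uniformly as $\xi\to0$.

Put $a=0.4\kappa$ and $b=0.45\kappa$. For small enough $\xi$, three statements hold.

1. For no $\tau\in[0,1]$ does a compatible SCM with law $q_{\tau,\xi}$ have effect in $[a,b]$.
2. No compatible SCM with law $q_{1,\xi}$ has effect at most $b$.
3. The noisy even model has effect below $a$ for all $\tau\le1/2$.

If statement 1 or 2 failed along a sequence $\xi\to0$, compactness of $\mathcal K$ would give a limit contradicting Step 4. Statement 3 holds because the probability of any noise tends to zero.

Fix such a $\xi$. The set $\{\tau\in[0,1]:\psi(q_{\tau,\xi})\le a\}$ is closed and semialgebraic, so it is a finite union of closed intervals. It contains $[0,1/2]$ and does not contain $1$. Let $\tau^*$ be the right endpoint of its first interval. By statement 1, $\psi>b$ on an interval immediately to the right of $\tau^*$. Rescaling a small interval centered at $\tau^*$ gives a cliff. ∎

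**Proof of Thm. 1.** We use Props. 4–6, which are proved below. Assume (a), for any diagram and set of actions. Let $\hat p$ be a nearest point of $\mathcal P_\delta$ to the empirical law. Projection at most doubles the distance to $p$, so $\mathbb E|\hat p-p|\le2n^{-1/2}$. By Prop. 4, $\psi(\hat p)$ satisfies (b), and hence (c). Prop. 5 with a universally consistent regression method gives (d).

If (a) fails, Prop. 3 gives a cliff. Truncating an estimator to $[0,1]$ does not increase its error, and for bounded estimators convergence in probability implies convergence in mean. So Prop. 6(i) refutes (c), and Prop. 6(ii) refutes (d). ∎

**Proof of Cor. 1.** For (i), adding unconfounded roots leaves the active c-components unchanged, and it can supply private instruments. For (ii), every active c-component contains a directed edge. Conversely, if a c-component that is not a clique contains a directed edge, take the tail of that edge as the only action. In both parts, apply Thm. 1. ∎

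### B.3 Proofs of statements in Sec. 4

**Proof of Prop. 4.** Different c-components have independent exogenous variables. So $Q[\mathbf V\setminus\mathbf X]=\prod_{\mathbf D}Q[\mathbf D\setminus\mathbf X]$, and their mechanisms can be chosen separately, subject to $Q[\mathbf D]=Q_{\mathbf D}(p)$.

If $\mathbf D$ is not active, no mechanism in $\mathbf D\setminus\mathbf X$ reads an action in $\mathbf D$. Summing $Q_{\mathbf D}(p)$ over the values of $\mathbf D\cap\mathbf X$ then gives $Q[\mathbf D\setminus\mathbf X]$.

If $\mathbf D$ is active, it is a clique. A single shared confounder can therefore give the finite tuple of functions $(f_V(\cdot,\mathbf U_V))_{V\in\mathbf D}$ any law $\mu_{\mathbf D}$. Both $Q[\mathbf D]$ and $Q[\mathbf D\setminus\mathbf X]$ are linear in $\mu_{\mathbf D}$. The feasible laws form a polytope with a fixed constraint matrix and right-hand side $(Q_{\mathbf D}(p),1)$.

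The objective is linear in each $\mu_{\mathbf D}$, so it is minimized at a tuple of vertices. Each vertex is a basic solution, given by one of finitely many affine functions of $Q_{\mathbf D}(p)$. Substituting these functions defines the $\phi_j$.

Finally, $Q_{\mathbf D}$ is Lipschitz on $\mathcal P_\delta$. By Hoffman's bound, a minimizer for $p$ is within $O(|p-p'|)$ of a feasible point for $p'$. Hence $\psi(p',\omega)\le\psi(p,\omega)+O(|p-p'|)$, and the same holds with $p$ and $p'$ exchanged. ∎

**Proof of Prop. 5.** Condition on the data outside fold $k$, and suppress $\omega_{\mathbf C}$. The $\phi_j$ and their first two derivatives are bounded on the convex set of probability vectors with entries at least $\delta$. The scores are therefore bounded, and their average is within $O(n^{-1/2})$ of its mean in expectation.

By Taylor's theorem, the mean score given $\mathbf C$ is $\phi_{\hat\jmath}(p_{\mathbf C})+O(\Delta_k(\mathbf C)^2)$. Since $\phi_{\hat\jmath}(\hat p)=\psi(\hat p)$ and both functions are Lipschitz,
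$$|\phi_{\hat\jmath}(p_{\mathbf C})-\psi(p_{\mathbf C})|\le L\Delta_k(\mathbf C)$$
for a constant $L$. This proves the first claim.

For the second, put $\varepsilon=L\|\Delta_k\|_\infty$. The expectation of the left side is at most
$$\varepsilon\sum_jP\big(0<|\phi_j(p_{\mathbf C})-\psi(p_{\mathbf C})|\le\varepsilon\big)=O(\varepsilon^{1+\alpha}).\qquad∎$$

**Proof of Prop. 6.** *Part (i).* For fixed $n$, the mean of $\hat T_n$ is continuous in $\tau$. The targets at $\tau=0$ and at any $\tau>0$ differ by at least $b-a$. Let $\tau\downarrow0$.

*Part (ii).* Let $e_n(g)$ be the mean of $\hat T_n$ under $P_g$. The family is affine, so a total variation bound gives $|e_n(g)-e_n(g')|\le n\|g-g'\|_\infty$. Put $\bar a=(a+b)/2$. Suppose, for a contradiction, that every continuous $g$ satisfies
$$\limsup_n|e_n(g)-\Psi(P_g)|<(b-a)/2-\varepsilon.\tag{2}$$

Start from $g_1=0$ and $n_0=1$. Given $g_k\ge0$ and $n_{k-1}$, put
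$$\lambda_k=2^{-k}\min(1,\varepsilon/n_{k-1}),\qquad\eta_k=2^{-k}\varepsilon/3.$$
The function $g'=g_k+\lambda_k\eta_k$ is positive, so $\Psi(P_{g'})\ge b$. By (2), some $n_k>n_{k-1}$ satisfies $e_{n_k}(g')>\bar a+\varepsilon$.

Let $B_H$ interpolate linearly between independent Bernoulli$(\eta_k)$ values at $0,1/H,\dots,1$. The random function $g_k+\lambda_kB_H$ has pointwise mean $g'$. Its values at points that are pairwise at least $2/H$ apart are independent. Since $p_\tau$ is affine, the averaged law of $n_k$ observations agrees with their law under $P_{g'}$, except when two covariates lie within $2/H$. That event has vanishing probability as $H\to\infty$. Hence
$$\mathbb E\,e_{n_k}(g_k+\lambda_kB_H)\to e_{n_k}(g').$$
By the law of large numbers, $\{B_H>0\}$ has length at most $3\eta_k$ with probability tending to one. We can thus fix a realization $g_{k+1}=g_k+\lambda_kB_H$ that has this property and satisfies $e_{n_k}(g_{k+1})>\bar a+\varepsilon$.

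The $g_k$ converge uniformly to a continuous $g$ with values in $[0,1]$. Since $n_k\sum_{j>k}\lambda_j\le\varepsilon$, we have $e_{n_k}(g)\ge\bar a$ for every $k$. But $g=0$ outside a set of length at most $\varepsilon$, so $\Psi(P_g)\le a+\varepsilon$. This contradicts (2).

*Part (iii).* Take a smooth $\varphi$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. For $h\le1/2$, let
$$g_h(c)=g_0(c)+\lambda h^\beta\varphi\big((c-\tfrac12)/h\big).$$
For a small fixed $\lambda>0$, we have $\|g_h-g_0\|_{C^\beta}\le r$ and $g_h'\ge1/2$. The zero of $g_h$ is at $1/2-\lambda h^\beta$.

The function $\tau\mapsto\psi(p_\tau)$ is bounded and semialgebraic, so it has one-sided limits at $0$. Write it as a step of height $J\ge b-a$ plus a remainder $R(\tau)$ that tends to zero as $\tau\to0$. A change of variables gives
$$\Psi(P_{g_h})-\Psi(P_{g_0})=J\lambda h^\beta+\int_{-h}^{h}R(\tau)\big[(g_h^{-1})'(\tau)-1\big]\,d\tau=J\lambda h^\beta+o(h^\beta),$$
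because the bracket is $O(h^{\beta-1})$.

By positivity, $\chi^2(P_{g_h},P_{g_0})=O(h^{2\beta+1})$. For $h=\frac12n^{-1/(2\beta+1)}$, the divergence between the $n$-sample laws stays bounded. Le Cam's two-point bound [24, Thm. 2.2] then gives an expected error of at least a constant times $h^\beta$ at one of the two laws. ∎
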